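\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lv}[1]{\langle #1\rangle}
\allowdisplaybreaks
\title{The Convergence Time of Best Response in a Two-Player Resource-Sharing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies iterative best response in the two-player resource-sharing game with asymmetric information of Wijewardena and Neely. They showed that an $\epsilon$-approximate Nash equilibrium is reached within $2S/\epsilon$ iterations, where $S$ is the sum of the mean rewards. We ask how far this bound can be improved when the initial strategy is arbitrary and ties go to the lowest index. We construct games with bounded independent rewards and $\Theta((S/\epsilon)^{1/3})$ resources that require $\Omega((S/\epsilon)^{2/3})$ iterations. We also prove that, for independent rewards and any number of resources, $(S/\epsilon)^{16/17}$ iterations suffice up to a logarithmic factor. The best exponent, which we do not determine, therefore lies between $2/3$ and $16/17$. Three other cases are settled. With independent rewards, the worst case is $(2+o(1))\ln(S/\epsilon)/\ln\ln(S/\epsilon)$ if one player has no private information, and $\Theta(\sqrt{S/\epsilon})$ if each player privately observes one reward. With correlated rewards, it is $\Theta(S/\epsilon)$ already for two resources.
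\end{abstract}

\section{Introduction}

We study the following game, introduced in~\cite{WN23}. Players A and B simultaneously pick one of $n$ resources. Resource $k$ carries a non-negative random reward $W_k$ with finite mean. A player who is alone on a resource collects its reward, and two players on the same resource collect half each. Only A sees the rewards in a set $\cA$ of size $a$, and only B sees those in a disjoint set $\cB$ of size $b$. Each remaining reward is seen by both players or by neither. The rewards are independent, except in Section~\ref{sec:corr}.

The work of~\cite{WN23} computes an $\epsilon$-approximate Nash equilibrium by letting the players take turns at best responding. The game has a potential bounded by $2S$, where $S$ is the sum of the mean rewards, so at most $2S/\epsilon$ turns gain more than $\epsilon$. This argument does not distinguish between information structures, and it leaves open whether any game needs that many turns.

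There is a reason to expect far fewer. A best response is a threshold rule, and moving a threshold by $h$ typically gains about $h^2$. If thresholds move monotonically over a bounded range, the process stops after about $1/\sqrt{\epsilon}$ turns. We show that this prediction is correct when each player has one private resource, and false in general. The cause is the \emph{default} of a player, the resource it falls back on when none of its private rewards is attractive. Each change of default can restart a slow motion of the thresholds. However, a change of default with a small gain is possible only at special strategy pairs, and this keeps the number of turns polynomially below $S/\epsilon$.

Our contributions are listed below. The bounds are worst cases over games and initial strategies, with ties going to the lowest index. They concern this algorithm, and not other ways of finding an equilibrium.
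\begin{itemize}
\item We construct games with independent rewards in $[0,4]$, $b=2$, and $a=\Theta((S/\epsilon)^{1/3})$ that need $\Omega((S/\epsilon)^{2/3})$ iterations (Theorem~\ref{thm:lower}).
\item We prove that all games with independent rewards need only $\cO((S/\epsilon)^{16/17}\ln^{4/17}(2S/\epsilon))$ iterations (Theorem~\ref{thm:upper}). The constant does not depend on $n$, and the distributions need not be smooth or bounded.
\item For independent rewards, we find the worst case with its leading constant when $a=0$, and its order when $a=1$ and $b\geq1$ is fixed (Theorems~\ref{thm:a0} and~\ref{thm:a1}).
\item We show that the order $S/\epsilon$ is attained by two correlated rewards (Theorem~\ref{thm:corr}). Hence independence cannot be dropped from the improved bounds.
\end{itemize}

\subsection{Background on Best Response Dynamics}
Resource-sharing games, or congestion games, were defined in~\cite{Ros73} and are potential games~\cite{MS96}. With complete information, best response takes polynomially many steps in singleton games~\cite{Ieo05} and in matroid games~\cite{ARV08}. These results do not cover the present game, where a strategy is a function of a private observation. Convergence times are known for some other two-player games with infinite strategy sets, such as the pricing of complementary goods~\cite{BBN17} and lottery contests~\cite{GG23}. The multi-player sequel~\cite{WN24} to~\cite{WN23} concentrates on worst-case utility. For the game of~\cite{WN23}, we know of no earlier lower bound on the number of iterations and no improvement of $2S/\epsilon$.

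Best response in this game is alternating maximization of a bi-affine function, which is closely related to the difference-of-convex algorithm. The general rate of that algorithm is known to be tight~\cite{AKZ24,GT26}. The slow example of~\cite{GT26} prescribes a trajectory and then fits a function to it. We also start from a trajectory, but must realize it with independent rewards and a bounded sum of means. Finding stationary points of smooth functions in fixed dimension is studied in~\cite{BM20,Fix26}. In our problem neither smoothness nor a fixed dimension is available.

We borrow three further ideas. The sign argument of Lemma~\ref{lem:block} adapts the eventual monotonicity of orbits of planar monotone maps~\cite{dMS81,Smi98}. Covering the potential values of approximate equilibria follows the idea of Yomdin's quantitative Sard theorem~\cite{Yom83}. The correlated example is a contagion along a chain of types, as in~\cite{Rub89,Mor00}.

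\subsection{Notation}
We write $[k:l]=\{k,k+1,\dots,l\}$. Inequalities between vectors are entry-wise. When two objects are compared, $\Delta x$ is the value of $x$ in the second minus its value in the first. The constants in $\cO$, $\Omega$ and $\Theta$ are absolute.

\section{Formulation}\label{sec:form}

As in~\cite{WN23}, we condition on the rewards seen by both players. They then become constants, and we place all resources outside $\cA\cup\cB$ in one set $\cC$. Let $E_k=\E\{W_k\}$, $S=\sum_kE_k$ and $M=\max_kE_k$. Throughout, $0<\epsilon\leq M$.

We identify strategies of A and B with the random resources $\sigma$ and $\tau$ that they select. Put $x_k=\E\{W_k\ind{\sigma=k}\}$ and $y_k=\E\{W_k\ind{\tau=k}\}$. The function
\begin{equation}\label{eq:H}
H(\sigma,\tau)=\sum_{k=1}^n(x_k+y_k)-I(\sigma,\tau),\qquad I(\sigma,\tau)=\tfrac12\E\{W_\sigma\ind{\sigma=\tau}\},
\end{equation}
is the potential of~\cite[Theorem~1]{WN23}: a unilateral deviation changes $H$ and the expected utility of the deviator by the same amount. The expected utilities are $\E\{A_\sigma\}$ and $\E\{B_\tau\}$, where the \emph{scores} are~\cite[Lemma~1]{WN23}
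\begin{equation}\label{eq:scores}
A_k=\begin{cases}W_k(1-\frac12\Pr\{\tau=k\})&k\in\cA,\\E_k-\frac12y_k&k\notin\cA,\end{cases}\qquad
B_k=\begin{cases}W_k(1-\frac12\Pr\{\sigma=k\})&k\in\cB,\\E_k-\frac12x_k&k\notin\cB.\end{cases}
\end{equation}
The best response selects the highest score, with ties going to the lowest index.

Let $g_0$ be any strategy of either player. For $t\geq1$, let $g_t$ be the best response of the other player to $g_{t-1}$, and let $H_t$ be the potential of the pair $(g_{t-1},g_t)$. The \emph{gain} of step $t\geq2$ is $\delta_t=H_t-H_{t-1}\geq0$. A pair is a \emph{$\gamma$-equilibrium} if no player can gain more than $\gamma$ by deviating. The pair $(g_{t-1},g_t)$ is a $\gamma$-equilibrium exactly when $\delta_{t+1}\leq\gamma$. Hence the number of iterations is
\begin{equation}
T=\min\{t\geq1:\delta_{t+1}\leq\epsilon\}.
\end{equation}

Suppose that $a,b\geq1$. The scores $A_k$ for $k\notin\cA$ are constants. Hence a best response of A uses at most one resource outside $\cA$, namely the lowest-index maximizer $j$ of these constants. We call $j$ its \emph{default}, even if it is used with probability zero. The default $i\notin\cB$ of B is defined likewise. A \emph{profile} is a pair $(\sigma,\tau)$ of iterates other than $g_0$, together with their defaults $j$ and $i$. Its parameters are
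\begin{equation}
p=\Pr\{\sigma=j\},\quad \mu=E_i-\tfrac12x_i,\quad s=\Pr\{\tau=i\},\quad\lambda=E_j-\tfrac12y_j .
\end{equation}
Notice that $\mu\in[E_i/2,E_i]$ and $\lambda\in[E_j/2,E_j]$. For two profiles $(\sigma,\tau)$ and $(\sigma',\tau')$, define
\[
\chi=H(\sigma,\tau)+H(\sigma',\tau')-H(\sigma,\tau')-H(\sigma',\tau).
\]

\begin{lemma}\label{lem:basic}
The following hold, as do the statements with the players exchanged.
\begin{enumerate}
\item $\sum_{t\geq3}\delta_t\leq3M$.
\item If both profiles are $\gamma$-equilibria, then $|\Delta H|\leq2\gamma+\chi$.
\item Suppose that the profiles have the same defaults. If $i\in\cA$, then $\chi=\Delta s\Delta\mu+\Delta p\Delta\lambda$. If $i\in\cC$, then $\chi=\Delta p\Delta\lambda$ and $\Delta s\Delta\mu\in\{0,\chi\}$.
\item Suppose in addition that $\sigma$ and $\sigma'$ were computed as best responses to $\tau$ and $\tau'$. If $(\Delta s,\Delta\lambda)\geq0$, then $(\Delta\mu,\Delta p)\geq0$.
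\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) By independence,
\begin{equation}\label{eq:I}
I=\tfrac12\sum_{k\notin\cB}x_k\Pr\{\tau=k\}+\tfrac12\sum_{k\in\cB}y_k\Pr\{\sigma=k\}\in[0,M].
\end{equation}
Hence a best response of A brings $\sum_kx_k$ within $M$ of its supremum, and similarly for B. Thus $H_2\geq\sup H-3M$.

2) We have $\Delta H=\chi+[H(\sigma,\tau')-H(\sigma,\tau)]+[H(\sigma',\tau)-H(\sigma,\tau)]\leq\chi+2\gamma$. Exchanging the profiles does not change $\chi$.

3) If $i\neq j$, then $I=(sx_i+py_j)/2$, and $x_i=0$ when $i\in\cC$. If $i=j$, then $I=E_ips/2$, $x_i=E_ip$ and $y_j=E_is$. The claims follow by substitution.

4) If $i=j$, then $\Delta\lambda=-E_i\Delta s/2$, so $\Delta\lambda=0$ and $\sigma=\sigma'$. Otherwise, compare the scores of the options $\cA\cup\{j\}$ of A. The score of $j$ weakly rises, that of $i$ weakly falls if $i\in\cA$, and the rest are unchanged. Hence $\{\sigma=j\}\subseteq\{\sigma'=j\}$ and $\{\sigma'=i\}\subseteq\{\sigma=i\}$.
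\end{IEEEproof}

We call a set of profiles \emph{$\gamma$-separated} if any two of their potentials differ by more than $14\gamma$. The following \emph{covering argument} is used several times. Suppose that every $\gamma$-separated subset of a family of profiles has at most $L$ elements. By taking a maximal such subset, we cover the potentials of the family with $L$ intervals of length $28\gamma$. Since $H_t$ is non-decreasing, for $0<\gamma'\leq\gamma$ only $\cO(L\gamma/\gamma')$ steps start from the family and gain more than $\gamma'$.

\section{Two Special Cases}

\subsection{Case $a=0$}
\begin{theorem}\label{thm:a0}
Consider games with independent rewards and $a=0$, with any number of resources. As $S/\epsilon\to\infty$, the largest possible value of $T$ is
\[
(2+o(1))\frac{\ln(S/\epsilon)}{\ln\ln(S/\epsilon)} .
\]
\end{theorem}
\begin{IEEEproof}
We may replace $W_k$ by $E_k$ for $k\in\cC$. A best response of A is a fixed resource $j$. The response $\tau^j$ of B halves $W_j$ and then takes the largest reward. Let $\tau^0$ take the largest reward without halving, and let $v_k$ be the score $A_k$ against $\tau^0$. The strategies $\tau^j$ and $\tau^0$ differ only where $\tau^0=j$, and there $W_{\tau^j}\leq W_j$. Hence the scores against $\tau^j$ have the form
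\begin{equation}\label{eq:cd}
A_j=v_j+d_j,\qquad A_k=v_k-c_{j,k}\ \ (k\neq j),\qquad c_{j,k}\geq0,\qquad\sum_{k\neq j}c_{j,k}\leq d_j .
\end{equation}

Let $j_1,\dots,j_N$ be the choices of A among $g_1,\dots,g_T$, so that $T\leq2N+1$. Put $D_r=v_{j_{r+1}}-v_{j_r}$. Every move gains more than $\epsilon$, so $D_r>d_{j_r}+\epsilon$, and the $j_r$ are distinct. Since $j_{r+1}$ has the highest score against $\tau^{j_r}$, each $k\geq r+2$ satisfies
\[
c_{j_r,j_k}\geq v_{j_k}-v_{j_{r+1}}\geq D_{r+1}.
\]
Summing over $k$ gives $D_r\geq(N-r-1)D_{r+1}$. Therefore $(N-2)!\,\epsilon\leq D_1\leq S$ when $N\geq2$, and Stirling's formula gives the upper bound. A matching example is in Appendix~\ref{app:a0}.
\end{IEEEproof}

\subsection{Case $a=1$}
\begin{theorem}\label{thm:a1}
If the rewards are independent, $a=1$ and $b\geq1$, then $T=\cO(b\sqrt{M/\epsilon})$. For each $m\geq2$, there is a game with two independent rewards in $[0,4]$, $a=b=1$ and $S=4$, and an initial strategy, such that $T\geq m$ for $\epsilon=1/(32m^2)$.
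\end{theorem}
\begin{IEEEproof}
Order $\cC$ by decreasing mean and then by index. A best response uses at most one resource of $\cC$. Hence, for $t\geq2$, a default of $g_t$ in $\cC$ is one of the first two in this order. This leaves $\cO(b)$ pairs of defaults.

Fix one pair, and consider the profiles $(g_{t-1},g_t)$, $t\geq3$, with these defaults in which B moved last. If $i\neq j$, their vectors $(\mu,p)$ are totally ordered, because A applies a threshold to a single reward. By Lemma~\ref{lem:basic}-4, the vectors $(s,\lambda)$ are ordered in the same way. Hence $\chi\leq M(\Delta\xi)^2$ for $\xi=p+s+(\lambda+\mu)/M$. If $i=j$, the same inequality holds for $\xi=p+\lambda/M$. By Lemma~\ref{lem:basic}-2, for $\gamma\leq6M$, a $\gamma$-separated set of $\gamma$-equilibria among these profiles has $\cO(\sqrt{M/\gamma})$ elements. By the covering argument, $\cO(b\sqrt{M/\gamma})$ moves of A have a gain in $(\gamma/2,\gamma]$. Summing over $\gamma=2\epsilon,4\epsilon,\dots$ proves the upper bound.

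For the example, put $q=1/(2m)$, $v_1=0$, $r_0=1$, and for $k\in[1:m-1]$,
\[
r_k=\frac{1+\frac q2\sum_{l\leq k}v_l}{1-kq/2},\qquad v_{k+1}=\frac{r_{k-1}+r_k}{2}.
\]
By induction, $r_{k-1}+q/2\leq r_k<2$. Each reward takes the values $v_1,\dots,v_m$ with probability $q$ each. With probability $1/2$ it takes the value in $(2,4]$ that makes its mean $2$. Say that a player is at level $k$ if it picks the opponent's resource exactly when its own reward is among $v_1,\dots,v_k$. By \eqref{eq:scores}, the response to level $k<m$ uses the threshold $r_k$, so it is level $k+1$. Starting from level $0$, we get $\delta_{k+1}\geq q\cdot\frac34(r_k-v_{k+1})\geq3q^2/16>\epsilon$ for $k\in[1:m-1]$.
\end{IEEEproof}

\section{A Lower Bound for the General Case}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For each $m\geq2$, there is a game with independent, finitely supported rewards in $[0,4]$, $a=2m$, $b=2$ and $2\leq S\leq3$, and an initial strategy, such that $T\geq4m^2$ for $\epsilon=(1000m)^{-3}/80$. In particular, $T=\Omega((S/\epsilon)^{2/3})$.
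\end{theorem}

We first describe the mechanism. Player B passes through $m$ defaults, which we call \emph{relays}. On each relay, the probability $s$ climbs $m$ small steps and then descends them again. The direction is controlled by $\lambda$, which falls throughout and serves as a clock.

Later relays must stay unattractive until their turn, and used relays must stay unattractive afterwards. Two features of the rewards ensure this. First, the relays have nearly tied high values. When B occupies a relay, A resolves these near ties against it, which raises the score of that relay for B. Second, each relay has a comparatively likely low value. Once the clock has fallen far enough, A starts to take this value, which permanently lowers the score of that relay for B.

\subsection{The schedule and the rewards of player A}
Put
\[
q=\frac1{1000m},\qquad\eta=\frac{q^2}{20},\qquad\mu_0=5q,\qquad\lv x=e^{qx},\qquad z_i=2(m-i)+3 .
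\]
The set $\cA$ consists of the relays $1,\dots,m$ and the \emph{clock resources} $m+1,\dots,2m$. The set $\cB$ consists of $j=2m+1$ and $j'=2m+2$, and $\cC$ is empty.

The schedule has rounds $r\in[1:R]$, where $R=m(2m+1)$, divided into stages $i=1,\dots,m$. Each stage consists of $m$ \emph{rising} rounds with levels $u=0,\dots,m-1$, followed by $m+1$ \emph{falling} rounds with levels $u=m,\dots,0$. For a round $r$ of stage $i$, define
\begin{equation}
\lambda_r=\begin{cases}\lv{z_i-r/(10R)}&\text{if $r$ is rising},\\ \lv{z_i-2-r/(10R)}&\text{if $r$ is falling},\end{cases}
\qquad s_u=2\big(1-\lv{-u-\tfrac34}\big).
\end{equation}
The $\lambda_r$ decrease strictly and lie in $(1,1.01)$.

Clock resource $m+i$ takes the value $\lambda_r\lv{-1/(20R)}$ with probability $3\eta$ for each round $r$ of stage $i$, and is zero otherwise. Relay $i$ takes the following values.
\begin{itemize}
\item The high value $h_i=2\lv{i/(2m)}$, with probability $q$.
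\item For $k\in[0:m+1]$, the value $w_{i,k}=\lv{z_i+k-\frac12}\in(1,1.01)$, with probability $\pi_{i,k}$. Here $\pi_{i,0}=q$, $\pi_{i,1}=2\eta$, and the other $\pi_{i,k}\in[1.8\eta,2.2\eta]$ are fixed in Lemma~\ref{lem:tune}.
\item With the remaining probability, a base value chosen so that
\begin{equation}\label{eq:Ei}
E_i=\mu_0+(m+1)\eta+\tfrac12h_iq(1-q)^{m-1}.
\end{equation}
\end{itemize}
We have $E_i\in[5q,7q]$, while the first two items contribute less than $5q$ to the mean. Hence the base value lies in $[0,8q]$. With probability at least $0.99$, all rewards in $\cA$ are below $1$.

For integers $d\geq0$ and $u\in[0:m]$, define
\begin{align}
G_i(d)&=\Pr\big\{W_l<\lv{z_i+d-\tfrac54}\text{ for all }l\in\cA\setminus\{i\}\big\}\in[0.99,1],\\
F_i(u)&=\tfrac12\sum_{k=u+2}^{m+1}w_{i,k}\pi_{i,k}G_i(k-u).
\end{align}
These quantities do not depend on the base values.

\begin{lemma}\label{lem:tune}
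The probabilities $\pi_{i,k}\in[1.8\eta,2.2\eta]$, $k\geq2$, can be chosen so that $F_i(u)=(m-u)\eta$ for all $i\in[1:m]$ and $u\in[0:m]$.
\end{lemma}
\begin{IEEEproof}
Since $F_i(m)=0$, we need $F_i(u-1)-F_i(u)=\eta$ for $u\in[1:m]$. This is the system
\[
\pi_{i,u+1}=\frac{2\eta-\sum_{k=u+2}^{m+1}w_{i,k}\pi_{i,k}\,[G_i(k-u+1)-G_i(k-u)]}{w_{i,u+1}G_i(2)} .
\]
Suppose that all unknowns lie in $[1.8\eta,2.2\eta]$. The brackets are non-negative and total at most $0.01$, so the sum lies in $[0,0.03\eta]$. The right side therefore lies in $[1.9\eta,2.1\eta]$, and it is continuous in the unknowns. Brouwer's fixed point theorem gives a solution.
\end{IEEEproof}

Consider a round $r$ with stage $i$ and level $u$. We say that a strategy of B \emph{fits round $r$} if it selects $i$ with probability $s_u$, selects no other resource of $\cA$, and gives $A_j=\lambda_r$ and $A_{j'}<1$. All such strategies have the same best response $\sigma_r$, which is determined by the data fixed so far. Let $p_r=\Pr\{\sigma_r=j\}$ and $p_0=1$.

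\begin{lemma}\label{lem:scores}
We have $p_0>p_1>\dots>p_R\geq0.99$. Moreover, for a round $r<R$ with stage $i$ and level $u$, the scores of B against $\sigma_r$ satisfy the following.
\begin{enumerate}
\item If $r$ is rising, the default of B is $i$, and $B_i=\mu_0+(u+1)\eta$.
\item If $r$ is falling and $u\geq1$, the default is $i$, and $|B_i-\mu_0-(u-1)\eta|\leq\eta/4$.
\item If $r$ is falling and $u=0$, the default is $i+1$, and $B_i+0.4q\leq B_{i+1}<\mu_0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Among the resources of $\cA$, only relay $i$ has a score for A below its reward. When $W_i=w_{i,k}$, this score is $\lv{z_i+k-u-\frac54}$, which is not a possible value of any reward in $\cA$. Notice that
\begin{equation}\label{eq:cut}
\lv{z_i+k-u-\tfrac54}>\lambda_r\iff\begin{cases}k\geq u+2&\text{if $r$ is rising},\\k\geq u&\text{if $r$ is falling}.\end{cases}
\end{equation}

\emph{The clock.} The probability $p_r$ is the product over $l\in\cA$ of $\Pr\{A_l<\lambda_r\}$, and $0.99\leq p_r<1$. From round $r$ to round $r+1$, the factor of one clock resource loses $3\eta$. The only factor that can grow belongs to the relay of round $r+1$. By \eqref{eq:cut}, it gains at most one probability $\pi_{\cdot,k}$ with $k\geq1$. At the start of a stage, this is the one with $k=1$. Hence
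\[
p_{r+1}\leq p_r(1-3\eta)(1+2.2\eta/0.99)<p_r .
\]

\emph{The current relay.} Put $\omega_{l,k}=w_{l,k}\pi_{l,k}/2$, so that $\omega_{l,0}\geq q/2$ and $\omega_{l,k}\in[0.9\eta,1.12\eta]$ for $k\geq1$. When $W_i=h_i$, the score $A_i$ lies in $(1.9,2)$, so A selects $i$ exactly when no other relay is high. When $W_i=w_{i,k}$ and \eqref{eq:cut} holds, A selects $i$ with probability $G_i(k-u)$. By \eqref{eq:Ei} and Lemma~\ref{lem:tune}, a rising round has
\[
B_i=\mu_0+(m+1)\eta-F_i(u)=\mu_0+(u+1)\eta .
\]
In a falling round, we further subtract $\omega_{i,u}G_i(0)+\omega_{i,u+1}G_i(1)$. For $u\geq1$, this amount lies in $[1.75\eta,2.25\eta]$. For $u=0$, it is at least $0.49q$, so $B_i\leq\mu_0-0.48q$.

\emph{Earlier relays.} Let $l<i$. Player A selects $l$ with reward $h_l$ with probability at least $q(1-q)^{m-1}$. Every $w_{l,k}$ exceeds $\lambda_r$, and given $W_l=w_{l,k}$, A selects $l$ with probability at least $G_l(k)$. Hence
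\[
B_l\leq\mu_0+(m+1)\eta-F_l(0)-0.49q\leq\mu_0-0.48q .
\]

\emph{Later relays.} Let $l>i$. Player A selects $l$ with reward $h_l$ with probability exactly $q(1-q)^{m-l}$. Define $P_{l,k}=\Pr\{\sigma_r=l\mid W_l=w_{l,k}\}$ and $f_l=\frac12h_lq[(1-q)^{m-l}-(1-q)^{m-1}]$. Then
\[
B_l=\mu_0-f_l+(m+1)\eta-\sum_{k=0}^{m+1}\omega_{l,k}P_{l,k}.
\]
We have $P_{l,0}=0$, since $w_{l,0}<\lambda_r$. For $k>2(l-i)$, we have $w_{l,k}>\lambda_r$ and hence $P_{l,k}\geq G_l(k)$. If A selects $l$ with reward $w_{l,k}$, then relay $i$ is not high, and all other rewards in $\cA$ are at most $w_{l,k}$. Hence
\[
P_{l,k}\leq G_l(k+1)+\Pr\{1<W_i<1.01\}\leq G_l(k+1)+2q .
\]
Comparing with $F_l(0)=m\eta$, and using that the increments of $G_l$ total at most $0.01$, we get
\[
m\eta-2.24(l-i)\eta\leq\sum_k\omega_{l,k}P_{l,k}\leq m\eta+1.12\eta\,(1+0.01+2qm).
\]
Therefore
\begin{equation}\label{eq:later}
\mu_0-f_l-\eta\leq B_l\leq\mu_0-f_l+4(l-i)\eta .
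\end{equation}

\emph{The default.} The formula for $f_l$ gives $f_1=0$, $f_{l+1}-f_l\geq0.99q^2\geq10\eta$, and $f_l\leq q/100$. By \eqref{eq:later}, relay $i+1$ has the strictly highest score among the later relays, and $\mu_0-q/50\leq B_{i+1}\leq\mu_0-6\eta$. Each clock resource has a mean, and hence a score, below $q$. The three claims follow.
\end{IEEEproof}

\subsection{The rewards of player B}
Let $W_j$ be $0$ or $4$ with equal probability. With $\lambda_{R+1}=1$, let $W_{j'}$ have the following distribution.
\begin{center}
\begin{tabular}{lll}
\hline
Value&Probability&Range\\\hline
$0$&$2s_0$&\\
$\mu_0+(u-\frac12)\eta$&$2(s_u-s_{u-1})$&$u\in[1:m]$\\
$4-p_{r-1}-p_r$&$\lambda_r-\lambda_{r+1}$&$r\in[1:R]$\\
$1/2$&the remainder&\\\hline
\end{tabular}
\end{center}
The first two rows have total probability below $0.01$, and so does the third. Hence $E_{j'}<0.53$ and $2\leq S\leq3$. Notice that $A_{j'}<1$ against every strategy of B.

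\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $r\in[0:R-1]$. Suppose that B takes the largest of three scores: $W_j(1-p_r/2)$ for $j$, $W_{j'}$ for $j'$, and a constant $\mu\in(0,1/2)$ for its default. It selects $j$ exactly when $W_j=4$ and $W_{j'}<4-2p_r$. Since the $p_r$ decrease strictly, $\Pr\{W_{j'}<4-2p_r\}=2-\lambda_{r+1}$. Hence
\[
A_j=2-y_j/2=\lambda_{r+1}.
\]
It selects its default exactly when $W_j=0$ and $W_{j'}<\mu$. This has probability $s_u$ if $|\mu-\mu_0-u\eta|<\eta/2$ with $u\in[0:m]$, and probability $s_0$ if $\mu\leq\mu_0$.

Let $g_0$ be this strategy for $r=0$, default $1$ and $\mu=\mu_0$. It fits round $1$. By Lemma~\ref{lem:scores} and induction, $g_{2r-2}$ fits round $r$ and $g_{2r-1}=\sigma_r$ for all $r\in[1:R]$.

It remains to bound the gains. A best response improves the selected score at every outcome, so it suffices to exhibit one event per step.

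Consider the move of A from $\sigma_{r-1}$ to $\sigma_r$, where round $r\geq2$ has stage $i$ and level $u$. Let $k=u+1$ if the round is rising, and $k=u$ if it is falling. Consider the event that $W_i=w_{i,k}$ and all other rewards in $\cA$ are below $1$. On this event, \eqref{eq:cut} shows that A changes from $i$ to $j$ in a rising round, and from $j$ to $i$ in a falling round. For the first round of a stage, this uses $w_{i,1}>\lambda_{r-1}$. The event has probability at least $0.99\cdot1.8\eta$. The two scores exceed $1$, and their ratio is at least $\lv{0.15}$. Hence the gain is at least $0.26q\eta$.

Consider the response of B to $\sigma_r$ for $r<R$. If the level moves between $u-1$ and $u$, in either direction, then B changes its choice on the event $\{W_j=0,\ W_{j'}=\mu_0+(u-\frac12)\eta\}$. This event has probability $s_u-s_{u-1}\geq1.9q$, and the two scores differ by at least $\eta/4$. If instead the stage ends, Lemma~\ref{lem:scores}-3 gives a gain of at least $0.4qs_0\geq0.4q^2$.

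Thus $\delta_t>q\eta/4=\epsilon$ for all $t\in[2:2R-1]$, and $T\geq2R-1\geq4m^2$.
\end{IEEEproof}

\section{An Upper Bound for the General Case}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\ell=\ln(2S/\epsilon)$. For every game with independent rewards and every initial strategy, best response with ties going to the lowest index satisfies
\[
T=\cO\big((S/\epsilon)^{16/17}\ell^{4/17}\big)\qquad\text{and}\qquad T=\cO\big((a+1)(b+1)(M/\epsilon)^{3/4}\ell\big).
\]
\end{theorem}

If $a=0$ or $b=0$, the proof of Theorem~\ref{thm:a0} gives $T=\cO(\ell)$. Hence we assume $a,b\geq1$. We call $t\geq3$ a \emph{switch} if $g_t$ and $g_{t-2}$ have different defaults. We cut $[2:T]$ into \emph{blocks}, starting a new block at each switch. The proof uses three lemmas. The first bounds the length of a block, and the other two bound the number of blocks with a small gain.

\begin{lemma}\label{lem:block}
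Every block has at most $2+6\sqrt{M/\epsilon}$ steps.
\end{lemma}
\begin{IEEEproof}
Let the block be $[t:t']$. The iterates $g_{t-1},\dots,g_{t'}$ have fixed defaults. Assign to $g_r$ the vector $\boldsymbol z_r=(\mu,p)$ if it belongs to A, and $\boldsymbol z_r=(s,\lambda)$ if it belongs to B. Put $\boldsymbol d_r=\boldsymbol z_r-\boldsymbol z_{r-2}$.

For $r\in[t+2:t']$, compare the profiles $(g_{r-3},g_{r-2})$ and $(g_{r-1},g_r)$. Since $g_{r-2}$ is at least as good as $g_r$ against $g_{r-3}$, we have $\chi\geq\delta_r$. By Lemma~\ref{lem:basic}-3,
\begin{equation}\label{eq:inner}
0\leq\delta_r\leq\boldsymbol d_r^\top\boldsymbol d_{r-1}.
\end{equation}
By Lemma~\ref{lem:basic}-4, once $\boldsymbol d_r\geq0$ or $\boldsymbol d_r\leq0$, the same inequality holds for the rest of the block. Before that time, each $\boldsymbol d_r$ has one positive and one negative entry, and \eqref{eq:inner} forces the sign pattern to stay the same. Hence each of $p,s,\lambda,\mu$ changes direction at most once.

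It follows that $p$ and $s$ have total variation at most $2$, and $\lambda$ and $\mu$ have total variation at most $M$. Each increment occurs in \eqref{eq:inner} for at most two values of $r$. Applying the Cauchy-Schwarz inequality to each coordinate gives $\sum_{r=t+2}^{t'}\sqrt{\delta_r}\leq2\sqrt{4\cdot2M}<6\sqrt M$. Every term exceeds $\sqrt\epsilon$.
\end{IEEEproof}

For a profile, define the \emph{plain scores} of A by $\bar A_k=W_k$ for $k\in\cA$ and $\bar A_j=\lambda$. They ignore the presence of B in $\cA$. We call the profile \emph{$\gamma$-plain for A} if it is a $\gamma$-equilibrium and
\begin{equation}\label{eq:plain}
\E\Big\{\max_{k\in\cA\cup\{j\}}\bar A_k-\bar A_\sigma\Big\}\leq\gamma .
\end{equation}
The definition for B, and the next two lemmas for B, are obtained by exchanging the players.

\begin{lemma}\label{lem:switch}
If B switches at time $t$ and $\delta_t+\delta_{t+1}\leq\gamma$, then one of the profiles $(g_{t-1},g_{t-2})$ and $(g_{t-1},g_t)$ is $\gamma$-plain for A.
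\end{lemma}
\begin{IEEEproof}
Both profiles are $\gamma$-equilibria. Take the one with the larger $\lambda$. Let $\sigma=g_{t-1}$, and let $A^-_k$ and $A^+_k$ be the scores against $g_{t-2}$ and $g_t$. These two strategies have different defaults, so no resource of $\cA$ is used by both. Hence $\bar A_k=\max\{A_k^-,A_k^+\}$ for all $k\in\cA\cup\{j\}$. Since $\sigma$ maximizes $A^-_k$,
\[
\bar A_k-\bar A_\sigma\leq\max\{A^-_k-A^-_\sigma,\ A^+_k-A^+_\sigma\}\leq\max_lA^+_l-A^+_\sigma .
\]
The right side has expectation $\delta_{t+1}\leq\gamma$.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
Let $\epsilon\leq\gamma\leq6M$. A $\gamma$-separated set of profiles that have the same defaults and are $\gamma$-plain for A has $\cO(\ell\sqrt{M/\gamma})$ elements.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
We derive three bounds and then combine them.

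\emph{Counting blocks.} Let $K$ be the number of pairs of defaults that occur. Give each block $[t:t']$ other than the first the weight $H_{t'+1}-H_{t-1}$. This weight lies in $(\epsilon,3M]$ and is at least $\delta_t+\delta_{t+1}$. Each gain contributes to at most two weights.

Consider the blocks with weight in $(\gamma/2,\gamma]$. By Lemma~\ref{lem:switch}, the interval $[H_{t-1},H_{t'+1}]$ of such a block contains the potential of a profile that is $\gamma$-plain for one player. By Lemma~\ref{lem:count}, these potentials are covered by $\cO(K\ell\sqrt{M/\gamma})$ intervals of length $28\gamma$. Each covering interval meets the intervals of $\cO(1)$ such blocks. Each such block has at most $\gamma/\epsilon$ steps, and Lemma~\ref{lem:block} also applies to it and to the first block. Summing over $\gamma=2\epsilon,4\epsilon,\dots$ up to $6M$ gives
\begin{equation}\label{eq:b1}
T=\cO\Big(K\ell\sum_\gamma\sqrt{M/\gamma}\,\min\big\{\gamma/\epsilon,\sqrt{M/\epsilon}\big\}\Big)=\cO\big(K\ell\,(M/\epsilon)^{3/4}\big),
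\end{equation}
since the terms decay geometrically on both sides of $\gamma=\sqrt{M\epsilon}$. As in the proof of Theorem~\ref{thm:a1}, only two resources of $\cC$ can be defaults after time $1$. Hence $K\leq(a+3)(b+3)$, which proves the second claim of the theorem.

Let $\alpha=\max_{k\notin\cB}E_k$. After exchanging the players if necessary, assume that $\max_{k\notin\cA}E_k=M$. By \eqref{eq:scores}, a default of A has mean at least $M/2$, and a default of B has mean at least $\alpha/2$. Thus A has at most $2S/M$ possible defaults, and $K\leq4S^2/(\alpha M)$ when $\alpha>0$.

\emph{A bound for small $\alpha$.} Put $\alpha'=\max\{\alpha,\epsilon\}$. Consider two profiles with the same default $j$ of A and arbitrary defaults of B. The first term of \eqref{eq:I} always lies in $[0,\alpha/2]$. Hence
\[
\chi\leq\alpha+\Delta p\Delta\lambda\,\ind{j\in\cB}\leq\alpha+M(\Delta\xi)^2,\qquad\xi=p+\lambda/M\in[0,2].
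\]
By Lemma~\ref{lem:basic}-2, for $\alpha'\leq\gamma\leq6M$, a $\gamma$-separated set of $\gamma$-equilibria therefore has $\cO((S/M)\sqrt{M/\gamma})$ elements over all $j$. Apply the covering argument with $\gamma=\alpha'$ to the gains in $(\epsilon,\alpha']$, and with $\gamma=2\alpha',4\alpha',\dots$ to the gains in $(\gamma/2,\gamma]$. This gives
\begin{equation}\label{eq:b2}
T=\cO\big(S\sqrt{\alpha'/M}\,/\epsilon\big).
\end{equation}

\emph{A bound for small $M$.} By Lemma~\ref{lem:basic}-1,
\begin{equation}\label{eq:b3}
T=\cO(M/\epsilon).
\end{equation}

If $\alpha\leq\epsilon$, the square of \eqref{eq:b2} times \eqref{eq:b3} gives $T^3=\cO(S^2/\epsilon^2)$, which suffices. Otherwise,
\[
T^{17}=\cO\left(\Big(\frac{\ell S^2}{\alpha M^{1/4}\epsilon^{3/4}}\Big)^{4}\Big(\frac{S\alpha^{1/2}}{M^{1/2}\epsilon}\Big)^{8}\Big(\frac M\epsilon\Big)^{5}\right)=\cO\big(\ell^4(S/\epsilon)^{16}\big).
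\]
\end{IEEEproof}

\section{Correlated Rewards}\label{sec:corr}

We now allow the rewards to be dependent. A best response maximizes the conditional expected utility given the observation of the player. The function \eqref{eq:H} is still a potential with values in $[0,2S]$, so $T\leq1+2S/\epsilon$. This is optimal up to a constant, even for the information structure that gives $\cO(\sqrt{S/\epsilon})$ in Theorem~\ref{thm:a1}.

\begin{theorem}\label{thm:corr}
For each $m\geq2$, there is a game with two correlated rewards in $[1,1.01]$ and $a=b=1$, and an initial strategy, such that $T\geq m$ for $\epsilon=0.4/(4m+5)$.
\end{theorem}
\begin{IEEEproof}
Form a multigraph on $[-1:m+2]$, and call the vertices $-1$ and $0$ \emph{anchors}. Join the anchors by $2m+2$ edges. Join $k$ to $k+1$ for each $k\in[0:m]$, and join $m+1$ to $m+2$ by two edges. Finally, add an edge from each $k\in[1:m]$ to the anchor of opposite parity. There are $4m+5$ edges, each with one odd and one even end. Give the vertices distinct labels in $[1,1.01]$. Draw an edge uniformly. The label of its odd end is $W_1$, seen by A, and the label of its even end is $W_2$, seen by B.

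Say that a player \emph{crosses} at a vertex if it selects the resource that it does not observe. Let $f$ be the fraction of edges at a vertex that lead to vertices where the opponent crosses. Up to factors in $[1,1.01]$, crossing yields $(1+f)/2$ and not crossing yields $1-f/2$. Hence crossing is better by at least $0.15$ if $f\geq2/3$, and it is worse if $f\leq1/3$.

Let $g_0$ be the strategy of B that crosses only at $0$. At least two thirds of the edges at an anchor lead to the other anchor, and likewise for the pair $m+1$, $m+2$. Each vertex in $[1:m]$ has three edges. By induction, for $t\leq m$, the strategy $g_t$ crosses exactly at the vertices $k\leq t$ of its player. Vertex $t$ has probability $3/(4m+5)$, so $\delta_t\geq0.45/(4m+5)$ for $t\in[2:m]$.
\end{IEEEproof}

\section{Conclusions}

For independent rewards and lowest-index tie-breaking, the exponent in the bound $2S/\epsilon$ of~\cite{WN23} can be lowered to $16/17$, up to a logarithmic factor, but not below $2/3$. It cannot be lowered at all for correlated rewards. Private information on both sides is needed for a polynomial delay under independence, since one-sided information gives fewer than logarithmically many iterations.

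Two questions remain. The first is the exact exponent between $2/3$ and $16/17$. The second concerns fixed $a,b\geq2$. There, Theorem~\ref{thm:upper} gives an exponent of at most $3/4$, and the example of Theorem~\ref{thm:a1}, padded with zero rewards, gives at least $1/2$. Our construction uses a new relay in every stage, so it does not decide this case.

\appendices

\section{The Example for Theorem~\ref{thm:a0}}\label{app:a0}

Fix $N\geq4$, and put $q=4^{-N}/(1000N)$, $\pi_r=q(20N)^{-r}$ and $c_r=q\pi_r$. There are $N+1$ resources, all in $\cB$, and $W_{N+1}=1$. For $r\in[1:N]$, let $W_r$ equal $3\cdot4^r$ with probability $q$, and equal $4^{k+1}$ with probability $\pi_r4^{-k}$ for each $k\in[r+2:N]$. Otherwise, $W_r$ takes a base value in $[0.7,0.9]$.

With probability at least $0.99$, all of $W_1,\dots,W_N$ take their base values. The other values contribute less than $0.01$ to each mean. None of $\tau^0,\dots,\tau^N$ ever selects a base value. Hence we can choose the base values so that $v_1=0.8$ and $v_{r+1}=v_r+5Nc_r$ for $r<N$. Notice that $v_{N+1}<0.6$.

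Halving $W_r$ changes the choice of B only if $W_r=4^{k+1}$ for some $k\geq r+2$, and either $W_k=3\cdot4^k$ or $W_l=4^{k+1}$ for some $l>r$. For a given $k$, this has probability at most $2q\pi_r4^{-k}$. The choice does change to $k$ when $W_r=4^{k+1}$, $W_k=3\cdot4^k$, and the other rewards are at most $1$. In the notation of \eqref{eq:cd}, it follows that
\[
d_r\leq4Nc_r,\qquad c_{r,k}\geq c_r\ \ (r+2\leq k\leq N),\qquad c_{r,r+1}\leq\sum_{k\geq r+3}2\pi_r\pi_{r+1}4^{-k}\leq\frac{c_r}{10}.
\]

Let $r<N$. Against $\tau^r$, resource $r+1$ has a score of at least $v_{r+1}-c_r/10$. Resources $k\leq r$ have scores of at most $v_{r+1}-Nc_r$. Resources $k\in[r+2:N]$ have scores of at most
\[
v_{r+1}+\frac{5Nc_r}{20N-1}-c_r\leq v_{r+1}-\frac{c_r}2 .
\]
Hence A moves from $r$ to $r+1$ and gains at least $c_r$.

If $r+1\leq N-2$, consider the event that $W_{r+1}=4^{N+1}$, $W_N=3\cdot4^N$, and the other rewards are at most $1$. On this event, the move from $\tau^r$ to $\tau^{r+1}$ raises the score of B by $4^N$. Hence B gains at least $0.99c_{r+1}$.

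Starting from resource $1$ with $\epsilon=c_N$, we obtain $T\geq2N-5$. Since $1\leq S\leq N+1$, we have $\ln(S/\epsilon)=N\ln N+\cO(N)$. Decreasing $\epsilon$ cannot decrease $T$, so the lower bound holds for all large ratios $S/\epsilon$.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We first prove two inequalities for any two profiles of the set, indexed by $1$ and $2$:
\begin{gather}
(p_2-p_1)(\lambda_2-\lambda_1)\geq-2\gamma,\label{eq:mono}\\
s_1(\mu_2-\mu_1)\leq4\gamma\quad\text{if }i\in\cA\text{ and }\lambda_1\geq(1-s_1/4)\lambda_2 .\label{eq:window}
\end{gather}
Let $X=\sum_{k\in\cA}x_k$. By \eqref{eq:plain}, $X_1+\lambda_1p_1\geq X_2+\lambda_1p_2-\gamma$. Adding the same inequality with the indices exchanged gives \eqref{eq:mono}.

For \eqref{eq:window}, let $\rho_1=\max_kA_k-A_{\sigma_1}$, using the scores of profile $1$. Let $\rho_2=\max_k\bar A_k-\bar A_{\sigma_2}$, using the plain scores of profile $2$. Both are non-negative with mean at most $\gamma$. On the event $\mathcal D=\{\sigma_1=i,\ \sigma_2\neq i\}$, we have $A_{\sigma_2}\geq(1-s_1/4)\bar A_{\sigma_2}$, and therefore
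\[
\rho_1+(1-\tfrac{s_1}4)\rho_2\geq A_{\sigma_2}-(1-\tfrac{s_1}2)W_i+(1-\tfrac{s_1}4)(W_i-\bar A_{\sigma_2})\geq\tfrac{s_1}4W_i .
\]
Hence $s_1\E\{W_i\mathbbm 1_{\mathcal D}\}\leq8\gamma$. Since $\mu_2-\mu_1\leq\frac12\E\{W_i\mathbbm 1_{\mathcal D}\}$, we obtain \eqref{eq:window}.

Now split the set into $\cO(\ell)$ classes: one with $s\leq\gamma/M$, and the others of the form $h<s\leq2h$. Sort one class by non-decreasing $\lambda$. By Lemma~\ref{lem:basic}-2, consecutive profiles have $\chi>12\gamma$. By Lemma~\ref{lem:basic}-3, each consecutive pair falls under one of the following cases. We show that each case occurs at most $\sqrt{M/\gamma}$ times.

\noindent\textbf{Case 1:} $i\in\cA$ and $\Delta s\Delta\mu>8\gamma$. This is impossible when $s\leq\gamma/M$. In the other classes, it gives $|\Delta\mu|>8\gamma/h$. By \eqref{eq:window}, $\mu$ never falls more than $4\gamma/h$ below an earlier value in the sorted order. Hence $\Delta\mu>8\gamma/h$, and the running maximum of $\mu$ rises by at least $4\gamma/h$. This happens at most $hM/(8\gamma)$ times.

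Such a pair also violates the conclusion of \eqref{eq:window}, so $\lambda$ grows by a factor of at least $e^{h/4}$. Since $\lambda\in[E_j/2,E_j]$, this happens at most $3/h$ times. The smaller of the two bounds is at most $\sqrt{M/\gamma}$.

\noindent\textbf{Case 2:} $\Delta p\Delta\lambda>4\gamma$. Number these pairs $1,\dots,N$ in sorted order. Let $p^{(k)}$ be the value of $p$ at the start of pair $k$, and let $P_k,\Lambda_k>0$ be its increments of $p$ and $\lambda$. From the end of pair $k$ to the start of pair $k+2$, $\lambda$ grows by at least $\Lambda_{k+1}$. By \eqref{eq:mono},
\[
p^{(k+2)}\geq p^{(k)}+P_k-2\gamma/\Lambda_{k+1}\geq p^{(k)}+P_k-P_{k+1}/2 .
\]
Summing over $k\leq N-2$ and using $P_k\leq1$ gives $2\geq\frac12\sum_{k=1}^NP_k-2$, so $\sum_kP_k\leq8$. Also, $\sum_k\Lambda_k\leq M/2$. By the Cauchy-Schwarz inequality, $2N\sqrt\gamma\leq\sum_k\sqrt{P_k\Lambda_k}\leq2\sqrt M$.

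Each class therefore has at most $1+2\sqrt{M/\gamma}$ elements, which proves the lemma.

\end{document}
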